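# Information Flow Properties of Replicated Systems: a Dichotomy for Revocation Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bérard and Mullins verify information flow properties of finite systems by means of rational observers, and ask for which infinite systems Mantel's basic security predicates (BSPs) are decidable. We answer this for *replicated systems*, in which a finite-state leader is interleaved, without communication, with unboundedly many copies of a finite-state process. The ten BSPs without an admissibility condition, intransitive non-interference, selective declassification and (conditional) anonymity are decidable and Ackermann-hard. The four other BSPs and opacity are undecidable. We then determine how far conditional security can be extended on these systems. Suppose that a property is required only while the visible events obey a fixed prefix-closed regular policy. For the ten BSPs, the two declassification properties, and weak and strong anonymity, verification is decidable if and only if the policy satisfies $x^\omega\le(x^\omega yx^\omega)^\omega$ whenever $y$ is a subword of $x$. This criterion is decidable.

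**Keywords:** Information flow, Security predicates, Conditional anonymity, Infinite-state systems, Shuffle, Ordered monoids.

## 1 Introduction

**Motivations.** Bérard and Mullins [1] express many security properties as inclusions between rational observations of a language. These inclusions are decidable in any family that is effectively closed under union, intersection and rational transductions and has a decidable inclusion problem. Pushdown systems and Petri nets fail this criterion, and [1] ends by asking which infinite systems have decidable BSPs.

A basic source of infinitely many states is a server that runs any number of independent sessions. Checking one session does not decide the security of such a system, because other sessions may hide what it leaks.

A second question comes from the conditional anonymity of [1], which holds until a dedicated revocation action occurs. Revocation may instead depend on the history, as in "three failed logins in all" or "two failed logins in a row". On finite systems every regular policy can be handled. We show that on replicated systems the first of these policies is decidable and the second is not.

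**Contributions.** We consider one finite-state leader and unboundedly many finite-state workers, which interleave and do not communicate.

Our main result, Theorem 1, classifies all prefix-closed regular policies. It covers the ten BSPs without admissibility, intransitive non-interference, selective declassification, and weak and strong anonymity. For each of them, the conditional version is decidable exactly when the policy satisfies one inequality in its ordered syntactic monoid. The policy is fixed, and the assignment of visible events to its letters is part of the input.

Theorem 2 settles all the BSPs, opacity, and the declassification and anonymity properties of [1] on these systems. The undecidable BSPs are precisely the four whose encoding in [1] uses intersection. Thus the positive results cannot follow from the criterion of [1].

The main step is a cutoff theorem. Under the inequality, any trace with many workers can be redistributed among them so that some workers can be removed without violating the policy.

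**Outline.** Section 2 gives the definitions and states the theorems. Section 3 proves decidability, and Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Replicated systems and conditional properties

### 2.1 Replicated systems

A *subword* is obtained by deleting letters. For $B\subseteq A$, we write $\overline B=A\setminus B$, and $\pi_B$ for the projection onto $B^*$. The shuffle of two languages is written $L\parallel L'$.

A *process* is a nonempty prefix-closed regular language $P$. Let $P^{(k)}$ be the shuffle of $k$ copies of $P$, called *workers*, and let ${!P}=\bigcup_kP^{(k)}$. This union is increasing, and ${!P}$ is closed under prefixes and under shuffle.

**Definition 1.** A *replicated language* is a language $K\parallel{!P}$, where the *leader* $K$ is regular and $P$ is a process. It is a *replicated system* if $K$ is also a process.

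**Example 1.** For $P=\{\varepsilon,i,id\}$, the language ${!P}$ is not regular. It consists of the words in which no prefix has more $d$'s than $i$'s.

**Proposition 1.** *It is decidable whether a regular language $S$ is included in a replicated language $K\parallel{!P}$.*

*Proof.* It is decidable whether every trace of a finite transition system is a trace of a labelled Petri net [7]. Take deterministic automata for $K$ and $P$, the latter with all states final, and regard their states as places. Put one token on the initial state of $K$. For each transition leaving the initial state of $P$, add a copy with no input place. Allow a fresh letter $\dashv$ from the final states of $K$. The inclusion holds iff all prefixes of words of $S{\dashv}$ are traces of this net. ∎

### 2.2 Security properties

A *pattern* is a list $\Phi=(B_0,Y_0)\cdots(B_n,Y_n)$ with $Y_i\subseteq B_i\subseteq A$. Together with words $\bar u=(u_1,\dots,u_n)$, it defines the rational observer

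$$\mathcal O_{\Phi,\bar u}:\quad w_0u_1w_1\cdots u_nw_n\ \longmapsto\ \pi_{Y_0}(w_0)^{[0]}\cdots\pi_{Y_n}(w_n)^{[n]}\qquad(w_i\in B_i^*).$$

Here $x^{[i]}$ is $x$ with every letter tagged by $i$, and all such factorizations are allowed.

For the BSPs [2,3], $A$ is partitioned into visible, confidential and internal events $V,C,N$. The predicates FCD and FCI also have parameters $V'\subseteq V$, $C'\subseteq C$ and $N'\subseteq N$. For anonymity, every event is either anonymous or visible. Each property below is a finite conjunction of inclusions

$$\mathcal O_{\Phi,\bar u}(L)\subseteq\mathcal O_{\Phi,\bar u'}(L).\tag{I}$$

| Property | $\Phi$ | $\bar u\to\bar u'$ |
|---|---|---|
| SD; SI | $(A,A)(\overline C,\overline C)$ | $c\to\varepsilon$; $\ \varepsilon\to c$ |
| BSD; BSI | $(A,A)(\overline C,V)$ | $c\to\varepsilon$; $\ \varepsilon\to c$ |
| D; I | $(A,\overline N)(\overline C,V)$ | $c\to\varepsilon$; $\ \varepsilon\to c$ |
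| FCD; FCI | $(A,A)(N',\emptyset)(\overline C,V)$ | $(cv,\varepsilon)\to(\varepsilon,v)$; $\ (v,\varepsilon)\to(c,v)$ |
| strong anonymity (SA) | $(A,A)(A,A)$ | $p\to p'$ |

Here $c$ ranges over $C$, except that $c\in C'$ and $v\in V'$ in the fourth row. The letters $p,p'$ range over the anonymous events.

The next properties are conjunctions of equalities

$$\mathcal O_{\Phi,\bar u}(L)=\mathcal O_{\Phi',\bar u}(L),\tag{II}$$

in which the inclusion from right to left always holds.

- For R, take $\Phi=(A,V)$ and $\Phi'=(\overline C,V)$.
- For SR, take $\Phi=(A,\overline C)$ and $\Phi'=(\overline C,\overline C)$.
- For selective declassification (INISD), each declassifying event $d$ releases a set $C(d)\subseteq C$. There is one equality for each repetition-free list $\bar u=(d_1,\dots,d_n)$ of declassifying events. The pattern $\Phi$ has $B_i=V\cup C\cup\{d_j:j>i\}$ and $Y_i=V\cup\bigcup_{j>i}(\{d_j\}\cup C(d_j))$, and $\Phi'$ consists of the pairs $(Y_i,Y_i)$.
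- Intransitive non-interference (INI) is the case $C(d)=C$.

Weak anonymity (WA) says that $\sigma(L)=L$ for every permutation $\sigma$ of the anonymous events. We call all the properties listed so far *plain*.

The remaining BSPs are $\mathrm{SIA}^X$, $\mathrm{BSIA}^X$, $\mathrm{IA}^X$ and $\mathrm{FCIA}^X$. They weaken SI, BSI, I and FCI: inserting $c$ after a prefix $\alpha$ is required only if $c$ is *admissible*, meaning that $\gamma c\in L$ for some $\gamma$ with $\pi_X(\gamma)=\pi_X(\alpha)$. Finally, a regular secret $\varphi$ is *opaque* for an observation function $\mathcal O$ if $\mathcal O(L\cap\varphi)\subseteq\mathcal O(L\setminus\varphi)$.

### 2.3 Policies

A *policy* is a regular language $G\subseteq T^*$. A *typing* is a morphism $\tau:A^*\to T^*$ that sends each visible event to a letter or to $\varepsilon$, and all other events to $\varepsilon$.

For a plain property $\Pi$, the problem $\mathrm{Cond}(\Pi,G)$ takes a replicated system $L$, the parameters of $\Pi$ and a typing $\tau$. It asks whether $L\cap\tau^{-1}(G)$ satisfies $\Pi$. A prefix-closed policy is one under which revocation is final.

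Let $h$ be the syntactic morphism of $G$. Write $s\le t$ if $asb\in h(G)$ implies $atb\in h(G)$ for all elements $a,b$ of the syntactic monoid. This order is compatible with the product. Let $\omega\ge2$ be an integer such that every $\omega$-th power in the monoid is idempotent.

**Definition 2.** A regular language is *tolerant* if, whenever $y$ is a subword of $x$,
$$h(x)^\omega\le\bigl(h(x)^\omega\,h(y)\,h(x)^\omega\bigr)^\omega.$$

Equivalently, $ux^\omega v\in G$ implies $u(x^\omega yx^\omega)^\omega v\in G$. The choice of $\omega$ does not matter, so tolerance is preserved by intersections and inverse morphisms. It is decidable, since the pairs $(h(x),h(y))$ form the finite monoid generated by $(h(a),h(a))$ and $(h(a),1)$ for $a\in T$.

**Example 2.** Subword-closed languages, such as "at most two failures", are tolerant. So are group languages, and languages in which membership depends only on the set of letters that occur. If $G_0\subseteq T^*$ is tolerant and $r$ is a fresh letter, then $T^*\cup G_0r(T\cup\{r\})^*$ is tolerant and prefix-closed. It says that the history must lie in $G_0$ at the first audit $r$.

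The policy "never two failures in a row" is not tolerant: take $x=\mathit{ok}\cdot\mathit{fail}$ and $y=\mathit{fail}$.

**Theorem 1.** *Let $\Pi$ be a plain property and $G$ a nonempty prefix-closed regular policy.*

1. *If $G$ is tolerant, then $\mathrm{Cond}(\Pi,G)$ is decidable and Ackermann-hard.*
2. *Otherwise $\mathrm{Cond}(\Pi,G)$ is undecidable.*

*The decision procedure is uniform in $G$, and also applies to tolerant policies that are not prefix-closed.*

**Theorem 2.** *On replicated systems:*

1. *The plain properties and conditional weak and strong anonymity are decidable and Ackermann-hard.*
2. *The four BSPs with admissibility are undecidable, for each of the choices $X=V$, $X=C$ and $X=A$.*
3. *Opacity of a regular secret for a projection is undecidable.*

## 3 Verification under tolerant policies

Our first goal is the following cutoff.

**Proposition 2 (Thinning).** *Given a tolerant language $W$ and a process $P$, one can compute $k\ge m\ge1$ with the following property. For every word $z$, every $N>k$ and every $w\in W\cap(z\parallel P^{(N)})$, there is a word $w'\in W\cap(z\parallel P^{(N-m)})$ such that $w\in w'\parallel P^{(m)}$. Consequently,*

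$$W\cap(z\parallel{!P})\ \subseteq\ \bigl(W\cap(z\parallel P^{(k)})\bigr)\parallel{!P}.\tag{1}$$

Tolerance allows the same deletion to be made $\omega$ times in separate places. Workers, however, may overlap for arbitrarily long. We use the fact that two workers in the same state can exchange their futures to obtain a nested structure of bounded depth. We then apply tolerance once at each level.

### 3.1 Convoys

Fix an automaton for $P$ with state set $Q$, one initial state, and all states final. Fix a word $w\in z\parallel P^{(N)}$ of length $\ell\ge1$, with a distribution of its positions among $z$ and $N$ workers, and a run for each worker. Position $i$ is the *step* from time $i-1$ to time $i$. At each step at most one worker moves, and the others are idle.

A *thread* on a time interval has a state at each time and *uses* one worker at each step. That worker must be in the thread's state just before and just after the step. The thread *performs* the step if the worker moves. Families of threads are always *disjoint*: no two threads use the same worker at the same step.

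**Definition 3.** A *convoy* from $q$ to $q'$ is a family of threads on one interval, all starting in $q$ and ending in $q'$.

- It has *depth $0$* if it performs no step.
- It is a *$d$-relay* if its threads can be numbered $\theta_1,\dots,\theta_n$, and its interval cut into consecutive intervals $I_1,\dots,I_n$, possibly of length zero, so that on $I_i$ both $\theta_1,\dots,\theta_{i-1}$ and $\theta_{i+1},\dots,\theta_n$ are convoys of depth $d$.
- It has *depth $d+1$* if its interval can be cut into pieces on each of which it is a $d$-relay.

The empty family has every depth.

In a relay, the threads pass one at a time from a rear convoy to a front convoy. We use three facts.

First, convoys of the same size and depth on adjacent intervals can be concatenated when their states match, and the depth is preserved.

Second, a subfamily of a convoy of depth $d$ has depth $d$. This follows by induction on $d$: to remove $\theta_i$ from a relay, merge $I_i$ with a neighbouring interval.

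Third, depth $d$ implies depth $d+1$. This follows by induction, taking $I_1$ to be the whole interval.

### 3.2 Finding a convoy

Put $\kappa=|Q|^2$ and $\delta=2^\kappa$.

**Lemma 1.** *From $|Q|$ and $n\ge1$ one can compute $\lambda$ such that, if $N>\lambda$, there is a convoy of depth $\delta$ with $n$ threads on $[0,\ell]$.*

*Proof.* Let $\mathcal B$ be the monoid of binary relations on $Q$. The *rank* of $r\in\mathcal B$ is $|\mathcal Br\mathcal B|$. It lies between $1$ and $\delta$, and the rank of a product is at most that of each factor.

A *block* is an interval labelled by a relation. A worker *leaks* in a block if the pair of its states at the two ends is not in the label. The *leak* of the block is the number of such workers. Consecutive blocks are multiplied by joining their intervals and composing their labels. The leak of a product is at most the sum of the leaks.

A block is *$(d,\nu)$-sound* if the following holds for every set $X$ of at most $\nu$ workers. There are mutually disjoint convoys of depth $d$ that use no worker of $X$, one with $\nu$ threads from $q$ to $q'$ for each pair $(q,q')$ in the label. We have:

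$$\text{any product of }(d,\kappa\nu)\text{-sound blocks is }(d,\nu)\text{-sound.}\tag{2}$$

Indeed, the product label has at most $\kappa$ pairs. Choose for each pair a path through the labels of the factors. Split each convoy into $\kappa$ parts of size $\nu$, give each path its own part, and concatenate.

Set $\nu_\delta=n$ and $\nu_d=\kappa^2(\kappa+1)\nu_{d+1}$. For $d=0,\dots,\delta$ we compute a number $\lambda_d$, independent of $w$ and $N$, and cut $[0,\ell]$ into *$d$-blocks* such that:

- every $d$-block is $(d,\nu_d)$-sound and has leak at most $\lambda_d$;
- every $d$-block but the last has a label of rank at most $\delta-d$.

There can be only one $\delta$-block. If $N>\lambda_\delta$, its label is nonempty, and soundness proves the lemma.

The $0$-blocks are the single steps. The label of a step consists of the pairs $(q,q)$ such that at least $2\nu_0$ workers are idle in $q$. We take $\lambda_0=2|Q|\nu_0+1$.

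To pass from $d$ to $d+1$, put
$$\mu=\kappa\nu_{d+1},\qquad k_0=\lambda_d,\qquad k_{j+1}=(\kappa\mu+2)(3k_j+\kappa\mu),\qquad\lambda_{d+1}=k_{9\delta}+\lambda_d.$$
From left to right, form shortest products of $d$-blocks whose leak exceeds $k_{9\delta}$. Any remainder becomes the last $(d+1)$-block, and is sound by (2). Each other product $Z$ has leak at most $\lambda_{d+1}$. We will enlarge its label, which cannot increase the leak, so as to obtain the required rank.

*Locating the leak.* By Simon's theorem [9], the sequence of $d$-blocks of $Z$ has a factorization tree of height at most $9\delta$. Each inner node has either two children, or children that all carry the same idempotent label.

Choose a lowest node whose leak exceeds $k_i$, where $i$ is its height. It is not a leaf, so $i=j+1$, and its children have leak at most $k_j$. There are more than two of them, so they have a common idempotent label $e$.

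From left to right, form shortest products of these children with leak above $2k_j+\kappa\mu$, and call them *groups*. Each group, and the remainder, has leak at most $3k_j+\kappa\mu$. Hence there are at least $\kappa\mu+2$ groups, and we keep the first $\kappa\mu+2$.

A group has at least three children. Cut it into three *pieces*: the first child, the product of the middle children, and the last child. Each piece has label $e$ and is $(d,(\kappa+1)\mu)$-sound by (2).

More than $\kappa\mu$ workers leak in the group but in neither of its outer pieces. Let $q_0,q_1,q_2,q_3$ be the states of such a worker at the boundaries of the pieces. Since $e=e^{|Q|+2}$, every pair in $e$ can be routed through a state with a loop. So there are states $p,p'$ with
$$(q_0,p),\ (p,p),\ (p,q_1),\ (q_2,p'),\ (p',p'),\ (p',q_3)\ \in e.$$
Since $(q_0,q_3)\notin e$, we have $(p,p')\notin e$. Call this worker a *$(p,p')$-bridge* of the group.

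Let $U$ be the interval covered by the $\kappa\mu$ inner groups. By two applications of the pigeonhole principle, there are a pair $(p,p')$ and $\mu$ inner groups that each have more than $\mu$ bridges for this pair. Call these groups *selected*.

*Adding a pair.* We claim that $U$, labelled by $e\cup\{(p,p')\}$, is $(d+1,\mu)$-sound. Let $X$ contain at most $\mu$ workers, and choose a bridge outside $X$ in each selected group. Apply the soundness of each piece, avoiding $X$ and the chosen bridge of its group, if any. From each resulting convoy, use $\kappa\mu$ threads to serve the pairs of $e$ as in (2). This leaves $\mu$ threads for each pair in each piece.

With these, build $\theta_1,\dots,\theta_\mu$. Before the $i$-th selected group, $\theta_i$ travels in the convoys from $p$ to $p$. In that group it goes from $p$ to $q_1$ in the first piece, follows the bridge to $q_2$ in the middle piece, and goes to $p'$ in the last piece. Afterwards it travels in the convoys from $p'$ to $p'$. Cutting $U$ at the ends of the first $\mu-1$ selected groups shows that these threads form a $d$-relay. This proves the claim.

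Now label $Z$ by the product that uses the new label on $U$. By (2), $Z$ is $(d+1,\nu_{d+1})$-sound. Because of the two outer groups, its label has the factor
$$e'=e\,(e\cup\{(p,p')\})\,e=e\cup e\{(p,p')\}e.$$
This relation is idempotent, differs from $e$, and satisfies $ee'=e'e=e'$. In a finite monoid, such an idempotent generates a strictly smaller ideal than $e$. The first group contains a $d$-block other than the last one, so $e$ has rank at most $\delta-d$. The new label therefore has rank at most $\delta-d-1$. ∎

### 3.3 Removing threads from a convoy

Let $h$ and $\omega$ be those of the tolerant language $W$. For a set $Y$ of positions, let $h(Y)$ be the image of the subword of $w$ at these positions. A family of threads is *inside* a convoy if it has the same interval and end states, and at each step uses only workers that the convoy uses.

**Lemma 2.** *For each $d$ one can compute $n_d$ with the following property. Take any convoy of depth $d$ with at least $n_d$ threads, and any set $Y$ of positions in its interval. Then there are $\omega^d$ threads inside the convoy whose set $F$ of performed steps satisfies $h(Y\setminus F)\ge h(Y)$.*

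*Proof.* Take $n_0=1$. For the induction step, put $m=\omega^d$, $b=m+\omega n_d$ and $n=n_{d+1}=2b+m\rho$, where $\rho$ is a Ramsey number specified below. We may assume that the convoy has exactly $n$ threads. We may also assume that it is a single $d$-relay, with threads $\theta_i$ and intervals $I_i$, because solutions on consecutive relays can be concatenated.

Call the first $b$ threads the *front pool* and the last $b$ threads the *rear pool*. The front pool is a convoy of depth $d$ on each $I_i$ with $i>b$. The same holds for the rear pool when $i\le n-b$. For $b<i\le n-b$, the thread $\theta_i$ starts $I_i$ in the state of the rear pool and ends it in the state of the front pool. This follows from the relay conditions on $I_{i-1}$ and $I_{i+1}$.

Divide these $m\rho$ middle intervals into $\rho$ *batches* of $m$ consecutive intervals. We will select $\omega$ batches. Our $m\omega$ threads start inside the rear pool. In each interval $I_i$ of a selected batch, one of them follows $\theta_i$ to the front pool. Thus they all end inside the front pool.

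On each interval, the threads inside the pools are chosen as follows. If a pool must supply $j\le m\omega$ threads, first take its first $j\bmod m$ threads. Do this for both pools, and remove from $Y$ the steps performed by these threads and by $\theta_i$, if it is followed. Then obtain the remaining threads $m$ at a time. For this, apply the induction hypothesis successively to separate subfamilies of $n_d$ unused threads of the pool, each time to what remains of $Y$ in the interval. These applications do not decrease the value under $h$.

Outside the selected batches, both pools supply multiples of $m$ threads, so the value does not decrease there. In the $a$-th interval of a selected batch, the two remainders are $a-1$ and $m-a$, whichever other batches are selected. Let $x_s$ be the word at the positions of $Y$ in batch $s$. If this batch is selected, its new value is therefore at least $h(y_s)$, for a subword $y_s$ of $x_s$ that depends only on $s$.

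Colour each pair $0\le s<t\le\rho$ by
$$\bigl(h(x_{s+1}x_{s+2}\cdots x_t),\ h(y_{s+1}x_{s+2}\cdots x_t)\bigr).$$
Take $\rho$ large enough that every colouring by pairs of monoid elements has a monochromatic set of size $2\omega+2$. Let $(e,g)$ be its colour. Then $e$ is idempotent, and tolerance gives $e\le(ege)^\omega$.

The monochromatic set delimits $2\omega+1$ consecutive factors of value $e$. Select the first batch of the second, fourth, …, $2\omega$-th factor. The total value $e$ of the factors is replaced by a value at least $e(ge)^\omega=(ege)^\omega\ge e$. ∎

*Proof of Proposition 2.* Let $m=\omega^\delta$. Let $k$ be the maximum of $m$ and the bound of Lemma 1 for $n=n_\delta$. The case $w=\varepsilon$ is trivial. Otherwise Lemmas 1 and 2 give $m$ threads on $[0,\ell]$ such that deleting the steps they perform leaves a word $w'$ with $h(w')\ge h(w)$. Hence $w'\in W$.

At each intermediate time and each state, as many unused worker steps enter as leave. These steps can therefore be chained into $N-m$ further threads. Every thread on $[0,\ell]$ starts in the initial state, so it performs a word of $P$. Thus $w'\in z\parallel P^{(N-m)}$ and $w\in w'\parallel P^{(m)}$. Iteration gives (1). ∎

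### 3.4 The decision procedure

**Proposition 3.** *Given replicated languages $L_1,L_2$ and a tolerant language $W$, it is decidable whether $L_1\cap W=L_2\cap W$.*

*Proof.* Write $L_i=K_i\parallel{!P_i}$, and add a marked copy of the alphabet. Let $\widehat W$ consist of the words that belong to $W$ both when the marks are removed and when the marked letters are erased. This language is tolerant.

Let $k,m$ be given by Proposition 2 for $(W,P_1)$, and let $k'$ be given for $(\widehat W,P_2)$. Define the regular language

$$S=W\cap\Bigl[\bigl(K_1\parallel P_1^{(k)}\bigr)\ \cup\ \Bigl(\bigl(W\cap(K_2\parallel P_2^{(k')})\bigr)\parallel P_1^{(m)}\Bigr)\Bigr].$$

Suppose that $L_1\cap W=L_2\cap W$. Then $W\cap(K_2\parallel P_2^{(k')})\subseteq L_1$, so $S\subseteq L_1\cap W\subseteq L_2$.

Conversely, suppose that $S\subseteq L_2$. We show by induction on $N$ that every $w\in W\cap(K_1\parallel P_1^{(N)})$ lies in $L_2$. For $N\le k$ we have $w\in S$. For $N>k$, thinning gives $w\in w'\parallel g$ with $g\in P_1^{(m)}$ and $w'\in W$, and $w'\in L_2$ by induction.

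Mark the letters of $g$ in $w$. The resulting word lies in $\widehat W\cap(z\parallel{!P_2})$, where $z$ is a shuffle of the marked $g$ and a word of $K_2$. By (1), it lies in $\hat x\parallel{!P_2}$ for some $\hat x\in\widehat W\cap(z\parallel P_2^{(k')})$. Removing the marks from $\hat x$ gives a word of $S$. Hence $w\in S\parallel{!P_2}\subseteq L_2$.

The equality is thus equivalent to $S\subseteq L_2$ together with the symmetric inclusion. Both are decidable by Proposition 1. ∎

Call a tagged word *sorted* if its tags are nondecreasing.

**Lemma 3.** *Let $L=K\parallel{!P}$, $\mathcal O=\mathcal O_{\Phi,\bar u}$ and $t=|u_1\cdots u_n|$. Put $K'=\mathcal O(K\parallel P^{(t)})$ and $P_\Phi=\mathcal O_{\Phi,(\varepsilon,\dots,\varepsilon)}(P)$. Then $K'$ is regular, $P_\Phi$ is a process, and $\mathcal O(L)$ is the set of sorted words of $K'\parallel{!P_\Phi}$.*

*Proof.* Both languages are rational images of regular languages. A prefix of a word of $P_\Phi$ is the image of a prefix of a word of $P$, so $P_\Phi$ is a process.

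In $w_0u_1\cdots u_nw_n\in L$, at most $t$ workers own letters of the $u_i$. Together with the leader, they contribute a word of $K'$ to the observation. Each other worker contributes a word of $P_\Phi$.

Conversely, take a sorted shuffle of such contributions, and choose a factorized preimage of each. For every $i$, the letters tagged $i$ form a shuffle of the projections of the $i$-th factors. They are therefore the projection of some shuffle $w_i$ of these factors. Then $w_0u_1\cdots u_nw_n\in L$ has the required observation. ∎

*Proof of decidability in Theorem 1.* Let $G$ be tolerant and $W=\tau^{-1}(G)$. In all our patterns $B_i\cap V\subseteq Y_i$. Hence $\mathcal O_{\Phi,\bar u}(L\cap W)=\mathcal O_{\Phi,\bar u}(L)\cap W'$, where
$$W'=\{x_0^{[0]}\cdots x_n^{[n]}\ :\ x_i\in Y_i^*,\ \tau(x_0u_1x_1\cdots u_nx_n)\in G\}.$$
This regular language is the same for both sides of each instance of (I) or (II). For FCD and FCI, this uses $Y_1=\emptyset$. It is tolerant: if $ux^\omega v$ is sorted, then all letters of $x$ have the same tag, and tolerance of $G$ applies to $\tau(x)$ and $\tau(y)$.

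By Lemma 3, an instance of (II) is an equality of two replicated languages on $W'$. An instance of (I) is an inclusion of $K_1\parallel{!P_\Phi}$ in $K_2\parallel{!P_\Phi}$ on $W'$. It holds iff $(K_1\cup K_2)\parallel{!P_\Phi}$ and $K_2\parallel{!P_\Phi}$ agree on $W'$. Finally, WA asks that $L$ and $\sigma(L)=\sigma(K)\parallel{!\sigma(P)}$ agree on $W$ for each $\sigma$. Proposition 3 decides all of these. ∎

## 4 Lower bounds

### 4.1 Hard inclusions

For regular languages $S,E\subseteq\Sigma^*$, a process $P$ over $\Sigma$ and a typing $\tau$, consider the inclusion

$$\tau^{-1}(G)\cap(S\parallel{!P})\ \subseteq\ E\parallel{!P}.\tag{3}$$

**Lemma 4.** *If $\varepsilon\in G$, deciding (3) is Ackermann-hard.*

*Proof.* A one-counter net is a finite automaton whose transitions add $-1$, $0$ or $1$ to a counter that must stay nonnegative. Deciding whether every word over its actions is a trace from a given configuration $(q_0,n_0)$ is Ackermann-hard [8].

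Let $\tau$ erase every letter. Take $P=\{\varepsilon,i,id\}$ and $S=i^{n_0}s\,\{dia:a\text{ an action}\}^*$, with fresh letters $i,d,s$. The words of $E$ consist of $s$ followed by a path from $q_0$. In this path, a transition labelled $a$ is written $ia$, $dia$ or $da$ according as it adds $-1$, $0$ or $1$.

In the word $i^{n_0}s\,dia_1\cdots dia_n$, the letters left to the workers by such a path are its initial counter value and its updates. By Example 1, the word lies in $E\parallel{!P}$ iff $a_1\cdots a_n$ is a trace. Finally, (3) is equivalent to $S\subseteq E\parallel{!P}$. ∎

We describe a two-counter machine by a regular language $H$ over $\{i_1,d_1,z_1,i_2,d_2,z_2\}$, for increments, decrements and zero tests. A word is *valid* if no prefix has more $d_j$'s than $i_j$'s, and the two numbers are equal before every $z_j$. It is undecidable whether $H$ contains a valid word [16]. We may assume that all words of $H$ contain an increment and end with $z_1z_2$.

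**Lemma 5.** *Let $G$ be a regular language that is not tolerant. From $H$ one can compute $\tau,P,S,S',E$ such that the following are equivalent:*

- *$H$ contains no valid word;*
- *inclusion (3) holds;*
- *$(S'\parallel{!P})\cap(S\parallel{!P})\subseteq E\parallel{!P}$.*

*Proof.* Choose $u,v,x$ and a subword $y$ of $x$ with $ux^\omega v\in G$ and $u(x^\omega yx^\omega)^\omega v\notin G$. Put $X=x^{3\omega}$ and $Y=x^\omega yx^\omega$. For $Z\in\{X,Y\}^+$ we have:

- $uZv\in G$ if $Z$ has no factor $Y$ in its factorization;
- $uZv\notin G$ if the number of these factors is a positive multiple of $\omega$.

As $Y$ is a proper subword of $X$, we can write $X=y_0b_1y_1\cdots b_ry_r$ and $Y=y_0\cdots y_r$, with letters $b_t$ and $r\ge1$.

*The encoding.* For $j=1,2$, take distinct *worker letters* $a^j_1,\dots,a^j_{2\omega r}$, and let $P$ consist of the prefixes of the two words $a^j_1\cdots a^j_{2\omega r}$. The set $\Gamma$ of *leader letters* consists of $T$, the letters $z_1,z_2,\#$, and a *prompt* $\hat a$ for each worker letter $a$. The typing fixes $T$, sends $a^j_{sr+t}$ to $b_t$ for $1\le t\le r$, and erases the other letters.

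For $0\le s<2\omega$, the *slot* $(j,s)$ is the word
$$y_0\ \hat a^j_{sr+1}\,a^j_{sr+1}\ y_1\cdots\hat a^j_{sr+r}\,a^j_{sr+r}\ y_r\ \#.$$
Its image under $\tau$ is $X$, and becomes $Y$ when all its worker letters are deleted.

Encode $i_j$ by the slots $(j,0),\dots,(j,\omega-1)$, encode $d_j$ by the slots $(j,\omega),\dots,(j,2\omega-1)$, and encode $z_j$ by itself. Let $S'=u\,\mathrm{enc}(H)\,v$ and $S=\pi_\Gamma(S')$.

*The errors.* For $1\le t<2\omega r$, let $n^j_t$ be the number of letters $a^j_t$ minus the number of letters $a^j_{t+1}$ in a prefix. In a word of $\Gamma^*\parallel{!P}$, it counts the workers of kind $j$ that have performed exactly $t$ letters. We consider two kinds of error.

(a) A worker letter is not immediately preceded by its prompt.

(b) We have $n^j_t>0$ just before a letter $o$, where either $o=z_j$, or $o=\#$ and $r$ does not divide $t$.

Let $E$ be the union of the words with error (a) and the languages $(\Gamma^*\parallel a^j_1\cdots a^j_t)\,o\,\Sigma^*$, for the triples $(j,t,o)$ in (b).

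A word $w\in\Gamma^*\parallel{!P}$ lies in $E\parallel{!P}$ iff it has an error. Indeed, if it has error (a), it lies in $E$. If it has error (b), give $E$ all leader letters, one worker counted by $n^j_t$, and everything after $o$. Conversely, deleting worker letters cannot create error (a). And if the part of $w$ given to $E$ belongs to one of the other languages, it contributes $1$ to $n^j_t$ just before $o$, while the workers contribute a nonnegative number.

*Correctness.* Suppose that $\eta\in H$ is valid. Then $u\,\mathrm{enc}(\eta)\,v$ lies in $S'$, in $S\parallel{!P}$ and in $\tau^{-1}(G)$, and has no error. So both inclusions fail.

Conversely, let $w\in S\parallel{!P}$ have no error. By (a), it arises from some $u\,\mathrm{enc}(\eta)\,v$ with $\eta\in H$ by deleting worker letters. We show that none is deleted if $w\in S'\parallel{!P}$ or $\tau(w)\in G$.

In the first case, $w$ has at least as many worker letters as prompts, so none is deleted.

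In the second case, condition (b) at the letters $\#$ shows that every slot has either all or none of its worker letters. Condition (b) at the final $z_1z_2$ shows that every worker that started has finished. So the number of full slots is a multiple of $\omega$. The total number of slots is also a multiple of $\omega$, and hence so is the number of empty slots. Since $\tau(w)\in G$, this number is zero.

In both cases $w=u\,\mathrm{enc}(\eta)\,v$. Between operations, $n^j_{\omega r}$ is the value of counter $j$. It is nonnegative, and it is zero before $z_j$ by (b). Thus $\eta$ is valid. ∎

### 4.2 Plain properties

*Proof of the lower bounds in Theorem 1.* By Lemmas 4 and 5, it suffices to reduce (3) to $\mathrm{Cond}(\Pi,G)$ for prefix-closed $G$.

Make $\Sigma$ visible, and add a visible letter $f$ with $\tau(f)=\varepsilon$. For anonymity, add the anonymous events $\Theta=\{p,p'\}$. Otherwise add $\Theta=C=C'=\{c\}$, take $V'=\{f\}$, and use no internal or declassifying events. Put
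$$(\xi,\xi')=\begin{cases}(\varepsilon,c)&\text{for SI, BSI, I and FCI},\\(p,p')&\text{for SA and WA},\\(c,\varepsilon)&\text{otherwise}.\end{cases}$$
The leader
$$K=\bigl((\Sigma^*\cup Ef\Sigma^*)\parallel\Theta^*\bigr)\ \cup\ S\xi f$$
is prefix-closed. With $L_0=\Sigma^*\cup(E\parallel{!P})f\Sigma^*$, the system is
$$L=K\parallel{!P}=(L_0\parallel\Theta^*)\ \cup\ (S\xi f\parallel{!P}).$$

Let $W=\tau^{-1}(G)$, and suppose that (3) holds. Take a word of $W$ in the second part of $L$. Its prefix before $f$, with $\xi$ erased, lies in $S\parallel{!P}$. It also lies in $W$, since $G$ is prefix-closed. By (3), the whole word belongs to $L_0\parallel\Theta^*$. Hence $L\cap W=(L_0\cap W)\parallel\Theta^*$. Letters of $\Theta$ can be inserted and deleted freely in this language, so it satisfies $\Pi$.

If $w$ is a counterexample to (3), then $w\xi f\in L\cap W$ and $w\xi'f\notin L$. This violates $\Pi$. ∎

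### 4.3 Conditional anonymity, admissibility and opacity

*Proof of Theorem 2.*

(1) For plain properties, take $G=T^*$ in Theorem 1. Conditional anonymity [1] is a finite conjunction. For each set of revocation actions, it requires SA or WA, with respect to the unrevoked anonymous events, of the traces with that set of revocations. The corresponding policy depends only on which letters occur, so it is tolerant. Hardness already holds without revocation actions.

(2) Apply Lemma 5 to any non-tolerant language. Add fresh letters $g,c,f$, put $\Delta=\Sigma\cup\{g\}$ and $A=\Delta\cup\{c,f\}$, and take the prefix-closed leader
$$K=\Delta^*\ \cup\ S'g(\Delta\cup\{c\})^*\ \cup\ Sg(\Delta\cup\{f\})^*\ \cup\ EgA^*.$$
Let $c$ be confidential and $f$ visible, with $C'=\{c\}$, $V'=\{f\}$ and $N=\emptyset$. Make $\Delta$ confidential if $X=C$, and visible otherwise. In each case $\Delta\subseteq X$. Put $L=K\parallel{!P}$, $L_c=(S'\cup E)\parallel{!P}$ and $L_f=(S\cup E)\parallel{!P}$.

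If $H$ has a valid word, there is a word $w\in L_c\cap L_f$ outside $E\parallel{!P}$. Then $wgc$ and $wgf$ are in $L$, but $wgcf$ is not. All four predicates fail.

Otherwise $L_c\cap L_f=E\parallel{!P}$. A word then lies in $L$ iff it has a prefix in $L_cg$ whenever it contains $c$, and a prefix in $L_fg$ whenever it contains $f$. We check $\mathrm{SIA}^X$, which implies the other three predicates. Let $\alpha\beta\in L$, where $\beta$ has no confidential letter.

Suppose that $c$ is admissible after $\alpha$, with witness $\gamma$. Then $\gamma$ has a prefix in $L_cg$. We have $\pi_\Delta(\gamma)=\pi_\Delta(\alpha)$, and no word of $L$ has $c$ or $f$ before its first $g$. So $\alpha$ has the same prefix, and $\alpha c\beta\in L$.

If $\Delta$ is confidential, we must also insert letters $a\in\Delta$. In that case $\beta\in f^*$, so the required prefixes of $\alpha\beta$ are prefixes of $\alpha$. Hence $\alpha a\beta\in L$.

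(3) Use the system of Section 4.2 for SR, with a non-tolerant prefix-closed policy. Let $\varphi=W\cap A^*cA^*$. Membership in $W$ depends only on the visible projection. So $\varphi$ is opaque for $\pi_V$ iff $L\cap W$ satisfies SR, which is undecidable. ∎

## 5 Related works

D'Souza et al. [3] decide the BSPs on finite systems and prove them undecidable on pushdown systems. D'Souza and Raghavendra [4] give further undecidability results, including for Petri nets. Best, Darondeau and Gorrieri [5,6] decide non-interference and declassification for unbounded nets, using the decidability of inclusion when transitions have distinct visible labels. Our systems are nondeterministic and may have internal events, so that argument does not apply.

Bossi et al. [14] treat replication for a persistent, bisimulation-based security property. Ochsenschläger and Rieke [15] study languages closed under removing components of an iterated shuffle. Proposition 2 concerns a different requirement: some components can be removed, after redistribution. We know of no earlier classification of policies like Theorem 1.

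Several ideas are borrowed. Proposition 1 and Lemma 4 rest on [7] and [8]. Detecting a false zero test by a spare token goes back to Jančar [12] and Hirshfeld [13]. Enlarging an idempotent relation in Lemma 1 is a form of stabilization, used for sequential flows by Colcombet, Fijalkow and Ohlmann [10]. Here it has to produce disjoint convoys of bounded depth within a given trace. With equality in place of $\le$, Definition 2 describes the classical variety $\mathbf{DS}$ [11].

## 6 Conclusion

On replicated systems, ten of the fourteen BSPs and the declassification and anonymity properties of [1] remain decidable. Admissibility and opacity do not. Conditional versions of the plain properties remain decidable for exactly the tolerant policies among the prefix-closed regular ones.

We have not matched the Ackermann lower bound with an upper bound. We also leave open the classification of policies that are neither prefix-closed nor tolerant.
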